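# Bayes-Optimal Edge Discovery in Bayesian Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Koivisto (2006) computed the posterior probabilities of all edges of a Bayesian network on $n$ attributes in $O(n2^n)$ time. He used them to measure, for $n\le 25$, how much of a network drawn from the prior can be discovered from $m$ records. We determine this Bayesian power for large $n$ and show that polynomial time suffices to attain it. For a class of priors that includes his, the posteriors of the undirected edges obey a zero–one law, uniformly in $m$. Up to a total squared error of $o(n)$, the posterior is one on the edges whose strength, an explicit information measure, exceeds $(\ln n)/m$, and zero on all other pairs. For every $\varepsilon>0$, an algorithm running in $O(n^{k+1}\log n)$ time, where $k$ bounds the indegree, reproduces these posteriors with total squared error at most $\varepsilon n$. No minimum edge strength or faithfulness margin is assumed. We also find the optimal ROC curve on a logarithmic scale, and the dependence of the power on the indegree and on the number of states.

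## 1 INTRODUCTION

In Bayesian structure discovery, the evidence about a network is summarized by the posterior probabilities of its edges (Friedman and Koller, 2003). When the data come from the assumed model, thresholding these probabilities is the best possible way to report edges. The obstacle is computation. The exact algorithms of Koivisto and Sood (2004) and Koivisto (2006) take exponential time, as do later variants for other priors (Tian and He, 2009) and for limited space (Parviainen and Koivisto, 2010). In the worst case, structure learning is NP-hard even with unlimited data (Chickering et al., 2004).

Koivisto (2006) used his algorithm to study statistical power. He drew networks from a prior, analyzed simulated data under the same prior, and recorded how many undirected edges were recovered. He observed no clear effect of the number of attributes, a mild effect of the maximum indegree, and an advantage of four-state attributes over binary ones on large data sets. Two questions go beyond the reach of such experiments. What is the power on large networks? And does it take exponential time to attain it?

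We answer both questions. Each edge has a *strength*, which depends only on the joint distribution of its family. In Section 3 we give a polynomial-time algorithm that finds nearly all edges of strength above $(\ln n)/m$ and reports few false ones. We then show that the exact posterior is polynomially small on nearly all remaining edges. So, to first order, summing over all networks reveals no edge that the algorithm misses. This holds for every sample size, including those at which a constant fraction of the network cannot be found by any method. The proofs rest on a description of the neighborhood of a typical node, established in Section 4.

In Section 5 we evaluate the power. The number of attributes enters only through $m/\ln n$. For large maximum indegree $k$, the required sample size grows linearly in $k$. The proportion of missed edges decays like $(m/\ln n)^{-1/2}$ for binary attributes, and like $(m/\ln n)^{-3}$ for four-state attributes.

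Earlier polynomial-time guarantees mostly concern recovery of the whole structure under margin conditions (Kalisch and Bühlmann, 2007, Barik and Honorio, 2018), which can be very restrictive for random parameters (Uhler et al., 2013). Under such conditions, Anandkumar et al. (2012) and Sondhi and Shojaie (2019) exploit the fact that sparse random graphs are locally trees, as we also do. Ghoshal and Honorio (2017) prove that order $\log n$ records are necessary for recovering sparse networks. Lungu et al. (2025) characterize optimal edge detectors for linear models, but those detectors average over all structures. Our strength is modeled on the conditional information thresholds of support recovery, where a single response depends on independent covariates (Atia and Saligrama, 2012, Scarlett and Cevher, 2017). In a network, every attribute is both a response and a covariate, the order is unknown, and the covariates are dependent.

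## 2 PRELIMINARIES

Fix a maximum indegree $k\ge1$, a number of states $r\ge2$, and a distribution $\pi$ on $\{0,\dots,k\}$ with mean $\bar d>0$. For each $d\le k$, fix a distribution $\nu_d$ on probability vectors of length $r$. We require that $\nu_d$ has a density on the simplex and that its mean is the uniform vector. A network on $V=\{1,\dots,n\}$ and a data set are generated as follows.

1. Draw a uniformly random linear order on $V$.
2. Independently for each node $v$, draw $d$ from $\pi$, and let the parent set $G_v$ be a uniformly random set of $d$ predecessors of $v$ (all predecessors, if there are fewer than $d$).
3. Draw each row of the conditional probability table of $v$ independently from $\nu_{|G_v|}$. Let $P$ be the resulting joint distribution of the attributes.
4. Draw the data $\mathbf x$ as $m\ge1$ independent records from $P$.

Koivisto (2006, Section 5.2) takes $\pi$ and all $\nu_d$ uniform; we call this the *uniform model*. Every symmetric Dirichlet parameter prior, including BDeu, is also covered. Probabilities and expectations refer to the whole process, and constants may depend on $k,r,\pi$, and the $\nu_d$.

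Let $\mathcal E$ be the set of undirected edges of the network. For an unordered pair $e$, let $p_e=\Pr(e\in\mathcal E\mid\mathbf x)$. For any nonnegative functions $g_e$ of the data,

$$\mathbb E\sum_{e\in\mathcal E}g_e=\mathbb E\sum_{e}p_e\,g_e. \tag{1}$$

We write $I(A;B\mid S)$ for conditional mutual information between sets of attributes under $P$, in natural units. Empirical information and entropy are written $\hat I$ and $\hat H$. The *strength* of the edge $e=\{u,v\}$, where $u\in G_v$, is

$$\sigma_e:=\max_{B:\ u\in B\subseteq G_v}\ \ \min_{A\subsetneq B}\ \frac{I(v;B\setminus A\mid A)}{|B\setminus A|}.$$

Thus $I(u;v)\le\sigma_e\le\ln r$. The maximum allows parents that are uninformative separately to be strong together. We call $e$ *visible* if $\sigma_e>(\ln n)/m$, and denote the set of visible edges by $\mathcal E_m$.

Next we describe a typical family in a large network. Draw $d$ from $\pi$, and draw independent rows $\theta_y$ from $\nu_d$ for $y\in\{1,\dots,r\}^d$. If the parents are independent with marginals $q_1,\dots,q_d$, then the child has marginal

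$$q=\sum_y q_1(y_1)\cdots q_d(y_d)\,\theta_y. \tag{2}$$

Section 4 shows that there is a unique law $\mu$ such that $q\sim\mu$ when the $q_i$ are independent draws from $\mu$. By (2), such a vector is almost surely positive. We call the family with these parent marginals the *limit family*. The *limit edge* is the edge from the first parent when $d$ is instead drawn with probability $d\pi_d/\bar d$. Let $\sigma^*$ be its strength, and define the *power function*

$$\Phi(c):=\Pr(\sigma^*>1/c).$$

The law of $\sigma^*$ has no atoms. Indeed, given $d$ and the parent marginals, each of the finitely many ratios that define $\sigma^*$ is a nonconstant analytic function on the connected set of positive tables, and so has null level sets.

From now on $v$ is a uniformly random node, and $N_\rho$ is the set of nodes within undirected distance $\rho$ of $v$. We prove the following lemma in Section 4.

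**Lemma 1 (Typical neighborhoods)**

*(a) The indegree of $v$, together with the marginal of $P$ on $v$ and its randomly ordered parents, converges in distribution to the limit family.*

*(b) For all $\rho$ and $\delta>0$ there are $K$ and $\xi>0$ such that the following holds with probability at least $1-\delta$, for every fixed $\xi'>0$ and all large $n$. The set $N_\rho$ induces a polytree with at most $K$ nodes. For all disjoint $A,B,S\subseteq N_\rho$, we have $I(A;B\mid S)\le\xi'$ if $S$ d-separates $A$ from $B$ in this polytree, and $I(A;B\mid S)\ge\xi$ otherwise.*

*(c) For all $\rho$ and $\delta>0$ there is $\rho'>\rho$ such that, for all large $n$, the joint law of $N_\rho$ and $V\setminus N_{\rho'}$ under $P$ is within expected total variation distance $\delta$ of the product of its two marginals.*

Strength is a continuous function of the family's distribution, and $\sigma^*$ has no atoms. Hence part (a) gives, uniformly in $t$,

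$$\mathbb E\,|\{e\in\mathcal E:\sigma_e>t\}|=\bar d\,n\,\big(\Pr(\sigma^*>t)+o(1)\big). \tag{3}$$

In particular, the expected number of edges with strength in any sufficiently short interval is at most $\varepsilon n$ for large $n$.

We use two standard facts about empirical distributions. First, on a bounded number of attributes, $\hat I-I\to0$ in probability as $m\to\infty$, uniformly in $P$. Second, let $Y$ and $Z$ be disjoint sets with at most $k+2$ attributes in total, and fix the data columns $\mathbf x_Z$. Then

$$\sum_{\mathbf x_Y}e^{-m\hat H(Y\mid Z)}\le(m+1)^{r^{k+2}}. \tag{4}$$

This is the method of types (Cover and Thomas, 2006). Each summand is the probability of $\mathbf x_Y$ under its own empirical conditional distribution, so each table of joint counts contributes at most one.

## 3 A POLYNOMIAL-TIME ALGORITHM

### 3.1 DEPENDENCIES THAT ARISE BY CHANCE

When $m$ is of order $\ln n$, some unrelated attributes will look strongly dependent on $v$. We first show that each distant attribute contributes at most about $\ln n$ to the log-likelihood.

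**Lemma 2** *For all $C,\delta>0$ there is $\rho\geq1$ such that the following holds with probability at least $1-\delta$, for all large $n$ and all $m\le C\ln n$. Every $B\subseteq V\setminus\{v\}$ with $|B|\le k+1$ can be partitioned into a near part $W$ and a far part $U$, with $B\cap N_1\subseteq W\subseteq N_\rho$, so that*

$$\sum_B t(B)\le n^\delta,\qquad\text{where}\quad t(B):=n^{-|U|}\exp\big(m\hat I(U;W\cup\{v\})\big).$$

*Proof.* Let $\beta>0$ be small. Apply Lemma 1(c) repeatedly, with error $\beta^2$, to get radii $1=\rho_0<\dots<\rho_{k+2}=\rho$. Each $B$ misses one of the $k+2$ shells $N_{\rho_{j+1}}\setminus N_{\rho_j}$. Assign $B$ to the first such $j$, and put $W=B\cap N_{\rho_j}$ and $U=B\setminus N_{\rho_{j+1}}$.

Fix $j$ and condition on the network and on $v$. By maximal coupling within each record, we can replace the values on $N_{\rho_j}$ by values that have the same marginal law and are independent of the values outside $N_{\rho_{j+1}}$. The latter values are left unchanged. Averaged over the network and $v$, the expected fraction of changed records is at most $\beta^2$. Thus, with probability at least $1-(k+2)\beta$, this fraction is at most $\beta$ for every $j$.

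Information among at most $k+2$ attributes is a uniformly continuous function of their distribution. If $\beta$ is small enough in terms of $C,\delta,k,r$, the replacement therefore changes each $t(B)$ by a factor of at most $n^{\delta/2}$.

In the modified data, the records on $Y=W\cup\{v\}$ are i.i.d. and independent of $\mathbf x_U$. Any value $\mathbf x_Y$ has probability at most $e^{-m\hat H(Y)}$. So (4) bounds the conditional expectation of the modified $t(B)$ by $n^{-|U|}(m+1)^{r^{k+2}}$.

There are at most $n^i$ far parts of size $i$. By Lemma 1(b), the number of near parts is bounded by a constant with probability at least $1-\delta/3$. On that event the modified sum has conditional expectation $(\ln n)^{O(1)}$. By Markov's inequality it exceeds $n^{\delta/2}$ with probability $o(1)$. ∎

### 3.2 THE ALGORITHM

The algorithm has two stages. The first charges $\ln n$ for each attribute, which removes the distant ones. The second uses independence tests, in the tradition of Rebane and Pearl (1987) and Spirtes et al. (2000), to remove nearby attributes that are not neighbors. It tests whole groups rather than single pairs, since a chance attribute can appear to separate the endpoints of an edge that is strong only as part of a group.

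Let $\eta\in(0,1/2)$, $D$, and $\tau$ be constants. Keep only the first $m'=\min\{m,\lceil\eta^{-1}\ln n\rceil\}$ records, and put $\lambda=(\ln n)/m'$. For each node $v$, do the following.

1. Call a nonempty set $B\subseteq V\setminus\{v\}$ with $|B|\le k$ a *candidate* if
$$\hat I(v;B\setminus A\mid A)\ge(\lambda+\eta)\,|B\setminus A|\qquad\text{for all }A\subsetneq B.$$
If $v$ has more than $D$ candidates, discard all of them.

2. Reject a candidate $B$ if either of the following holds.

   (a) $\hat I(u;u')>\tau$ for some distinct $u,u'\in B$.

   (b) $\hat I(F_1;F_2\mid S)\le\tau$ for some partition of $F=B\cup\{v\}$ into nonempty sets $F_1,F_2$ and some $S\subseteq V\setminus F$ with $|S|\le1$.

3. Report $\{u,v\}$ for every member $u$ of every remaining candidate.

Over all nodes, step 1 takes $O(n^{k+1}\log n)$ time and step 2 takes $O(n^2\log n)$ time. Let $\hat{\mathcal E}$ be the set of reported pairs.

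**Lemma 3** *For every $\varepsilon>0$ there are $\eta,D,\tau$ such that, for all large $n$ and all $m$,*
$$\mathbb E|\hat{\mathcal E}\setminus\mathcal E|\le\varepsilon n\qquad\text{and}\qquad\mathbb E|\mathcal E_m\setminus\hat{\mathcal E}|\le\varepsilon n.$$

*Proof.* It suffices to obtain bounds of $O(\varepsilon)n$. If $m\le\log_r n$, there are neither candidates nor visible edges. So we assume $m>\log_r n$. Then $m'>\log_r n$ and $\lambda<\ln r$.

*Choice of constants.* We have $\lambda\le(\ln n)/m+\eta$. By (3), we can choose $\eta$ so that the expected number of visible edges with strength below $\lambda+2\eta$ is at most $\varepsilon n$.

Put $\delta_1=\min\{\varepsilon,\eta/(4\ln r)\}$. Apply Lemma 2 to the retained records, with $C=2/\eta$ and any $\delta\le\delta_1$. Its conclusion implies that every set $B$ in the lemma satisfies

$$\hat I(U;W\cup\{v\})\le\lambda|U|+\eta/4. \tag{5}$$

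If $U\ne\emptyset$, then $B$ fails step 1 with $A=W$. Hence all candidates lie in $N_\rho$. Taking $\delta=\delta_1$ and using Lemma 1(b), we obtain a constant $D\geq 1$ such that $v$ has more than $D$ candidates with probability at most $2\delta_1$.

Now apply both lemmas again, with $\delta=\delta_1/D$, to obtain $\rho$ and $\xi$. Put $\tau=\min\{\xi,\eta\}/2$ and $\xi'=\tau/2$. Call $v$ *good* if both conclusions hold and all empirical conditional informations within $N_\rho$ have error at most $\tau/2$. For large $n$, the node $v$ is good with probability at least $1-3\delta_1/D$. At a good node, disjoint sets $A,B,S\subseteq N_\rho$ satisfy

$$\hat I(A;B\mid S)\le\tau\iff S\text{ d-separates }A\text{ from }B\text{ in }N_\rho. \tag{6}$$

*A good node reports only true edges.* Let $B$ survive step 2. Suppose that $F$ is not connected in the polytree $N_\rho$. Then some $w\notin F$ lies on the path between two nodes of $F$, and at least two branches at $w$ meet $F$.

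If one of these branches begins with a child of $w$, then $\{w\}$ d-separates the part of $F$ in that branch from the rest. Otherwise $w$ is a collider between any two of these branches, and the empty set d-separates them. In both cases step 2(b) rejects $B$, a contradiction.

Thus $F$ is connected. By step 2(a) and (6), no two members of $B$ are adjacent. Hence every member is adjacent to $v$.

*A good node finds its strong parents.* Let $u\in G_v$ have strength at least $\lambda+2\eta$, and let $B$ attain the maximum in the definition of strength. Then $B$ is a candidate. It passes step 2(a), because distinct parents of $v$ are d-separated by the empty set.

In step 2(b), name the parts so that $v\in F_2$. An edge joins $F_1$ to $F_2$, so by (6) no $S\subseteq N_\rho$ causes rejection. Let $S=\{w\}$ with $w\notin N_\rho$. The set $B\cup\{w\}$ has near part $B$ and far part $\{w\}$. By step 1 and (5),

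$$\hat I(F_1;F_2\mid w)\ \ge\ \hat I(F_1;F_2)-\hat I(w;F)\ \ge\ \hat I(v;F_1\mid B\setminus F_1)-\lambda-\frac{\eta}{4}\ \ge\ \frac{3\eta}{4}\ >\ \tau.$$

So $\{u,v\}$ is reported unless $v$ has more than $D$ candidates.

Finally, each node reports at most $kD$ pairs and has at most $k$ parents. In expectation there are at most $3k\delta_1n$ false reports, and at most $\varepsilon n+5k\delta_1n$ visible edges are missed. ∎

### 3.3 THE POSTERIOR OF THE REMAINING EDGES

It remains to show that the exact posterior finds nothing more. We do so by determining its order of magnitude. Let $c=m/\ln n$, and define the scores

$$s_v(A):=c\,I(v;A)-|A|,\qquad \hat s_v(A):=c\,\hat I(v;A)-|A|,$$

now using all $m$ records. The *deficit* of the edge $e=\{u,v\}$, where $u\in G_v$, is

$$\gamma_e:=\max_{A\subseteq G_v}s_v(A)-\max_{B:\ u\in B\subseteq G_v}s_v(B)\ \in[0,1].$$

By the definition of strength, each $B$ in the second maximum has a proper subset $A$ with $s_v(A)-s_v(B)\ge(1-c\sigma_e)|B\setminus A|$. Consequently,

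$$\gamma_e\ge1-c\sigma_e. \tag{7}$$

We also define an estimate of $p_e$. With $B$ ranging over the subsets of $V\setminus\{v\}$ of size at most $k$, put

$$\omega_v(B):=n^{\hat s_v(B)-\max_{A\subseteq B}\hat s_v(A)},\qquad \hat p(u,v):=\frac{\sum_{B\ni u}\omega_v(B)}{\sum_B\omega_v(B)}.$$

Let $\hat p_e=\hat p(u,v)+\hat p(v,u)$. These estimates sum to at most $kn$, and they can be computed in $O(n^{k+1}m)$ total time.

**Theorem 4 (Order of magnitude)** *Fix $C,\varepsilon>0$. Uniformly in $m\le C\ln n$, the expected number of edges $e\in\mathcal E$ for which $p_e$ or $\hat p_e$ lies outside $[n^{-\gamma_e-\varepsilon},\,n^{-\gamma_e+\varepsilon}]$ is $o(n)$.*

*Proof.* Let $\tilde p(u,v)$ be the probability that $u\in G_v$ given the data, the order, and all indegrees. Fix $\delta>0$. We show that

$$n^{-\gamma_e-3\delta}\ \le\ \hat p_e\ \le\ n^\delta p_e\ \le\ n^{2\delta}\,\tilde p(u,v)\ \le\ n^{-\gamma_e+8\delta} \tag{8}$$

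holds for all but an expected $O(\delta)n$ edges $u\to v$. Since $\delta$ is arbitrary, this proves the theorem.

By (1), the expected number of edges violating the second inequality is
$$\mathbb E\sum_e p_e\,\mathbf 1[p_e<n^{-\delta}\hat p_e]\le kn^{1-\delta}.$$
The same argument, conditioning also on the order and the indegrees, bounds the expected number violating the third by $2kn^{1-\delta}$.

For the other two inequalities, assume the conclusions of Lemma 2 and of Lemma 1(b), with $\xi'=\delta/C$. Assume also that $|\hat s_v-s_v|\le\delta$ on subsets of $N_\rho\setminus\{v\}$. This last event has probability $1-o(1)$: if $m\le\sqrt{\ln n}$ then $c\to0$, and otherwise $\hat I-I\to0$. For a set $B$ with near part $W$, the chain rule gives

$$n^{\hat s_v(B)}\le n^{\hat s_v(W)}\,t(B). \tag{9}$$

Hence $\sum_B\omega_v(B)\le\sum_Bt(B)\le n^\delta$. The set $B$ attaining the second maximum in $\gamma_e$ has $\omega_v(B)\ge n^{-\gamma_e-2\delta}$. This proves the first inequality.

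For the last inequality, let $v$ have $i$ predecessors and $d$ parents. Let $L(B)$ be the marginal likelihood of the column $\mathbf x_v$ given the parent set $B$ and its columns. Given the order and the indegrees, the posterior factorizes over the nodes. With $B$ ranging over the $d$-sets of predecessors, we therefore have

$$\tilde p(u,v)=\frac{\sum_{B\ni u}L(B)}{\binom id\,Q(\mathbf x_v)},\qquad Q(\mathbf x_v):=\binom id^{-1}\sum_BL(B).$$

With probability $1-o(1)$ we have $\binom id\ge n^{d-\delta}$.

*The denominator.* The function $Q$ is the true conditional distribution of $\mathbf x_v$, given the order, the indegrees, and the preceding columns. Compare it with

$$Q'(\mathbf x_v):=\sum_An^{-|A|}e^{-m\hat H(v\mid A)}=e^{-m\hat H(v)}\sum_An^{\hat s_v(A)},$$

where $A$ ranges over the sets of at most $k$ predecessors. By (4),
$$\mathbb E[Q'/Q]\le(k+1)(m+1)^{r^{k+2}}.$$
Markov's inequality shows that, with probability $1-o(1)$,

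$$Q(\mathbf x_v)\ge n^{-\delta}Q'(\mathbf x_v)\ge e^{-m\hat H(v)}\,n^{-2\delta+\max_{A\subseteq G_v}s_v(A)}. \tag{10}$$

*The numerator.* A marginal likelihood is at most the maximized likelihood, so
$$L(B)\le e^{-m\hat H(v)}\,n^{d+\hat s_v(B)}.$$
Let $B\ni u$ have near part $W$; note that $u\in W$. Let $A$ consist of those parents of $v$ whose branches in the polytree $N_\rho$ meet $W$. Then $u\in A$ and $|A|\le|W|$.

The set $A$ d-separates $v$ from $W\setminus A$. A path to $W\setminus A$ that leaves $v$ through a parent is blocked at that parent. A path that leaves through a child ends at a predecessor of $v$, so it contains a collider. Its first collider is a descendant of $v$, and therefore neither that collider nor any of its descendants is in $A$.

It follows that $I(v;W)\le I(v;A)+\xi'$, and so $\hat s_v(W)\le s_v(A)+2\delta$. By (9) and Lemma 2,

$$\sum_{B\ni u}L(B)\le e^{-m\hat H(v)}\,n^{d+3\delta+\max_{A:\,u\in A\subseteq G_v}s_v(A)}.$$

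Together with (10), this gives $\tilde p(u,v)\le n^{-\gamma_e+6\delta}$, as required. ∎

We can now state and prove the main result.

**Theorem 5 (Main)** *For every model of Section 2, the following hold as $n\to\infty$, uniformly in the number of records $m$.*

*(i) The posteriors obey a zero–one law:* $\ \mathbb E\sum_e\big(p_e-\mathbf 1[e\in\mathcal E_m]\big)^2=o(n)$.

*(ii) The expected number of visible edges is* $\bar d\,n\,\big(\Phi(m/\ln n)+o(1)\big)$.

*(iii) For every $\varepsilon>0$, a deterministic algorithm running in $O(n^{k+1}\log n)$ time outputs a set $\hat{\mathcal E}$ such that, for all large $n$,*
$$\mathbb E\sum_e\big(p_e-\mathbf 1[e\in\hat{\mathcal E}]\big)^2\le\varepsilon n.$$

*Proof.* Part (ii) is (3). For the other parts, we first show that
$$T:=\mathbb E\sum_{e\in\mathcal E\setminus\mathcal E_m}p_e=o(n).$$
Given $\varepsilon$, use (3) to choose $\zeta>0$ so that every interval of length $\zeta$ contains the strengths of at most $\varepsilon n$ edges in expectation. If $1/c\le\zeta$, then $T\le\varepsilon n$.

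Otherwise $m\le\zeta^{-1}\ln n$, and all but an expected $\varepsilon n$ invisible edges satisfy $\sigma_e\le1/c-\zeta$. By (7), these edges have
$$\gamma_e\ge\frac{\zeta}{\sigma_e+\zeta}\ge\frac{\zeta}{\ln r+\zeta}.$$
By Theorem 4 they contribute $o(n)$ to $T$. As $\varepsilon$ is arbitrary, $T=o(n)$.

Take $\hat{\mathcal E}$ from Lemma 3. By (1),

$$\mathbb E\sum_{e\in\hat{\mathcal E}}(1-p_e)=\mathbb E|\hat{\mathcal E}\setminus\mathcal E|\le\varepsilon n,\qquad \mathbb E\sum_{e\notin\hat{\mathcal E}}p_e^2=\mathbb E\sum_{e\in\mathcal E\setminus\hat{\mathcal E}}p_e\le\varepsilon n+T.$$

This proves (iii) after rescaling $\varepsilon$.

The first of these bounds and Lemma 3 also give $T':=\mathbb E\sum_{e\in\mathcal E_m}(1-p_e)\le2\varepsilon n$. Since $T'$ does not depend on the algorithm, $T'=o(n)$. The true edges contribute at most $T+T'$ to the sum in (i). By (1), the other pairs contribute

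$$\mathbb E\sum_e(1-p_e)p_e^2=\mathbb E\sum_{e\in\mathcal E}p_e(1-p_e)\le T+T'.\qquad∎$$

## 4 THE NEIGHBORHOOD OF A TYPICAL NODE

We now prove Lemma 1. It is not enough that the graph is locally a tree, because two parents may share remote ancestors. We must also show that random tables forget those ancestors.

### 4.1 THE GRAPH

**Lemma 6** *Fix $\rho$.*

*(i) If a set $S$ of nodes, possibly depending on the graph, has $\mathbb E|S|\le\beta n$, then it meets $N_\rho$ with probability $O(\beta^{2^{-\rho}})$.*

*(ii) With probability $1-o(1)$, the set $N_\rho$ induces a polytree.*

*(iii) The size of $N_\rho$, and the length of the longest directed path starting in $N_\rho$, are bounded in probability.*

*Proof.* Number the nodes by their positions in the order. Any $t$ specified predecessors of node $j$ are all parents of $j$ with probability at most $(2k/j)^t$, independently for different $j$. The number of children of $i$ is thus a sum of independent indicators with total mean at most $2k\ln(n/i)$. Hence $\mathbb E\sum_i(1+\deg i)^2\le C_0n$ for a constant $C_0$.

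By the Cauchy–Schwarz inequality, $S$ and its neighbors together have expected size at most $\sqrt{C_0\beta}\,n$. Iterating this $\rho$ times proves (i).

Outside the first $\beta n$ nodes, the expected number of undirected cycles of length $\ell$ is at most $(2k/\beta)^\ell$. If $N_\rho$ contains a cycle, it contains one of length at most $2\rho+1$. Apply (i) to the first $\beta n$ nodes and to the nodes on these short cycles. Letting $n\to\infty$ and then $\beta\to0$ proves (ii).

Applying (i) to the nodes of large degree bounds the size of $N_\rho$. Finally, a node $i>\beta n$ starts at most $(2k/\beta)^\ell/\ell!$ directed paths of length $\ell$ in expectation. For large $\ell$, the nodes that start such paths therefore form an arbitrarily small expected fraction of $V$, and (i) applies again. ∎

Explore the ancestors of $v$ for a fixed number of generations. The indegrees encountered are independent draws from $\pi$ until we meet a node twice or meet one of the first $k$ nodes. By Lemma 6, this happens with probability $o(1)$. So the ancestral tree converges in total variation to the corresponding generations of a Galton–Watson tree with offspring law $\pi$.

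### 4.2 FORGETTING REMOTE ANCESTORS

Consider an ancestral tree cut at depth $R$. A *boundary condition* assigns a probability vector to each node at depth $R$. Give every other node an independent random table, and propagate the vectors toward the root by (2).

For $\theta\sim\nu_d$, put $\kappa_d=\mathbb E\|\theta\|_2^2-1/r$. Then $0<\kappa_d<1-1/r$. Define a number at each node from the numbers at its $d$ parents by

$$o=\frac1r+\kappa_d\,o_1\cdots o_d. \tag{11}$$

Let $o^+$ and $o^-$ be the values at the root when all values at depth $R$ are 1 and 0, respectively. Put $\Delta=o^+-o^-$.

**Lemma 7** *If $q$ and $q'$ are the root vectors under two boundary conditions and the same random tables, then $\mathbb E\|q-q'\|_2^2\le2\Delta$. On the Galton–Watson tree, $\mathbb E\Delta\to0$ as $R\to\infty$.*

*Proof.* We have $\mathbb E\langle\theta_y,\theta_{y'}\rangle=1/r+\kappa_d\mathbf 1[y=y']$, and different branches are independent. By (2), the overlap $\mathbb E\langle q,q'\rangle$ therefore satisfies (11). So do $\mathbb E\langle q,q\rangle$ and $\mathbb E\langle q',q'\rangle$. The recursion is monotone, so at the root all three lie in $[o^-,o^+]$. This proves the first claim.

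Averaging (11) over the Galton–Watson tree shows that $\mathbb Eo^+$ and $\mathbb Eo^-$ are the $R$th iterates of
$$f(x)=\frac1r+\sum_d\pi_d\kappa_dx^d,$$
started at 1 and at 0. On $[0,1]$ the function $f$ is increasing and convex, with $f(0)>0$ and $f(1)<1$. It thus has exactly one fixed point there, and both monotone sequences converge to it. ∎

The lemma also establishes the law $\mu$ of Section 2. On one Galton–Watson tree, the root vectors obtained from uniform boundary conditions at depths $R=1,2,\dots$ form a Cauchy sequence in $L^2$. The law of their limit solves (2). Using two solutions as random boundary conditions shows that they coincide.

### 4.3 PROOF OF LEMMA 1

Fix $\rho$ and $\delta$. It suffices to obtain errors of $O(\delta)$. Choose $K$ so that $|N_{\rho+1}|\le K$ with probability at least $1-\delta$. Let $\beta>0$ be arbitrarily small.

For each node $w$, let $\Delta_w$ be the value of $\Delta$ on its ancestors, unrolled into a tree of depth $R$. By Section 4.1 and Lemma 7, the expected fraction of nodes with $\Delta_w>\beta$ is arbitrarily small for large $R$ and $n$. By Lemma 6 we can therefore choose $R\ge1$, and then $\rho'>\rho+R+1$, so that the following hold with probability $1-O(\delta)$:

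- $|N_{\rho+1}|\le K$, and $\Delta_w\le\beta$ for all $w\in N_{\rho+1}$;
- all descendants of $N_{\rho+R+1}$ lie in $N_{\rho'}$;
- $N_{\rho'}$ induces a polytree.

Condition on such a graph and node $v$. Let $\partial$ be the set of nodes outside $N_\rho$ that have a child in $N_\rho$. Their ancestral trees of depth $R$ are disjoint from each other and from $N_\rho$. Let $Z$ consist of the nodes at depth $R$ in these trees. Let $M$ consist of $N_\rho$ and the other nodes of these trees. Finally, let $O$ be the set of nodes that are neither in $M$ nor descendants of $M$.

We have $V\setminus N_{\rho'}\subseteq O$. We also have $Z\subseteq O$, because in the polytree every path from $M$ to a node $z\in Z$ reaches $z$ through a child of $z$. Both $O$ and $O\cup M$ are closed under taking parents. Hence the conditional law of $x_M$ given $x_O$ is the product of the tables in $M$, and it depends only on $x_Z$. Under this law the attributes in $\partial$ are independent. Their marginals are obtained by propagating the boundary condition $x_Z$.

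Define $P^*$ with the same tables on $M$, but make the nodes of $Z$ independent, with marginals freshly drawn from $\mu$. The law of $x_Z$ under $P$ does not depend on the tables in $M$. We may thus apply Lemma 7 to each $w\in\partial$ and each fixed $x_Z$, and then average over $x_Z$. With $N=N_\rho\cup\partial$, this gives

$$\mathbb E\ d_{\mathrm{TV}}\big(P_{N\cup O},\ P^*_N\otimes P_O\big)\le K\sqrt{r\beta}. \tag{12}$$

Part (c) follows by the triangle inequality, since (12) also bounds the distance from $P_N$ to $P^*_N$.

For part (a), take $\rho=0$. The ancestral tree of $v$ is asymptotically Galton–Watson, and $\mu$ is invariant under (2). So the construction of $P^*_N$, averaged over that tree, gives the limit family. The claim follows from (12), as $\delta$ and $\beta$ are arbitrary.

For part (b), observe that $P^*_N$ is a Bayesian network on the polytree $N$. Its parameters are the tables of $N_\rho$ and the marginals of $\partial$. Among subsets of $N_\rho$, it has the same d-separations as the polytree $N_\rho$, and d-separated sets have conditional information zero.

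We use the theorem of Meek (1995): for a fixed DAG over discrete variables, the parameter values at which some d-connected sets are conditionally independent form a Lebesgue null set. There are finitely many polytrees with at most $K$ nodes. Hence the volume of the parameter values at which some d-connected sets have conditional information below $2\xi$ tends to zero with $\xi$, uniformly over these polytrees.

We must turn this volume into a probability, uniformly in $R$. The marginal of each $w\in\partial$ is a convex combination of the rows of its table, with weights independent of that table. Select a row of largest weight; this weight is at least $r^{-k}$. Condition on everything except the selected rows and the tables of $N_\rho$. At most $Kr^k$ independent rows remain random.

Choose $\Lambda$, in terms of $K$ and $\delta$, so that with probability at least $1-\delta$ each of these rows falls where its density is at most $\Lambda$. Restricted to this event, the parameters of $P^*_N$ have a density bounded in terms of $K$ and $\Lambda$. So there is a $\xi>0$, independent of $R$ and $\beta$, such that with probability $1-O(\delta)$ all d-connected sets have conditional information at least $2\xi$ under $P^*_N$.

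Given $\xi'$, we finally take $\beta$ small. By (12), Markov's inequality, and uniform continuity, all conditional informations under $P_N$ and $P^*_N$ then differ by at most $\min\{\xi,\xi'\}$ with probability $1-O(\delta)$. This proves (b). ∎

## 5 THE POWER OF EDGE DISCOVERY

### 5.1 DECISIONS AND ROC CURVES

Suppose that false positives and false negatives have fixed positive costs. The Bayes rule reports the pairs whose posterior exceeds a fixed threshold in $(0,1)$. By Theorem 5(i), its output differs from $\mathcal E_m$ in an expected $o(n)$ pairs, whatever the threshold.

The Bayes rule therefore makes $o(n)$ false reports and recovers a fraction $\Phi(m/\ln n)+o(1)$ of the edges, both in expectation. By Lemma 3, the algorithm of Section 3.2 comes within $\varepsilon n$ of the Bayes risk. Since $\sigma^*\le\ln r$, the recovered fraction tends to zero when $m\le\log_rn$. It tends to one when $m/\ln n\to\infty$.

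Further edges can be recovered by tolerating polynomially many false reports per node. Let $\gamma^*(c)$ be the deficit of the limit edge.

**Theorem 8 (ROC curve)** *Let $m/\ln n\to c<\infty$ and $0<a<1$. Among all rules that report at most $n^{1+a}$ pairs, the largest expected number of true edges reported is*
$$\bar d\,n\,\big(\Pr(\gamma^*(c)\le a)+o(1)\big).$$
*It is attained in polynomial time by reporting the pairs with the largest $\hat p_e$.*

*Proof.* By (1), any such rule reports at most an expected $n^{1-\delta}$ true edges with $p_e\le n^{-a-\delta}$. By Theorem 4, all but an expected $o(n)$ of the true edges with larger posterior have $\gamma_e\le a+2\delta$.

Conversely, at most $kn^{1+a-\delta}$ pairs have $\hat p_e\ge n^{-a+\delta}$, so the stated rule reports all of them. By Theorem 4, they include all but an expected $o(n)$ edges with $\gamma_e\le a-2\delta$.

Now apply Lemma 1(a) and let $\delta\to0$. It remains to check that $\gamma^*(c)$ has no atom at $a$. Each difference $s_v(A)-s_v(B)$ is analytic in the table and is an integer when all rows agree. It therefore equals $a$ only on a null set. ∎

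### 5.2 THE NUMBER OF STATES

In the rest of this section we consider the uniform model.

**Theorem 9** *Fix $k$ and $r$. As $c\to\infty$, the proportion of missed edges satisfies*
$$1-\Phi(c)=\begin{cases}\Theta(c^{-1/2})&\text{if }r=2,\\ \Theta(c^{-2}\ln^2c)&\text{if }r=3,\\ \Theta(c^{-(r-1)})&\text{if }r\ge4.\end{cases}$$

*Proof.* Put $\lambda=1/c$. The set of $(t,z)\in[0,1]\times\mathbb R^{r-1}$ with $\|z\|_2\le1$ and $t\|z\|_2^2\le\lambda$ has volume
$$J(\lambda)=\int_{\|z\|_2\le1}\min\{1,\lambda/\|z\|_2^2\}\,dz.$$
This is of order $\lambda^{1/2}$, $\lambda\ln(1/\lambda)$, and $\lambda$ in the three cases. Rescaling $t$, $z$, or $\lambda$ by constants does not change these orders. We show that $\Pr(\sigma^*\le\lambda)=\Theta(J(\lambda)^{r-1})$.

For the upper bound, let $q$ be the marginal of the parent $u$. Let $\bar\theta_i$ be the law of the child $v$ given that $u$ is in state $i$, and let $\bar\theta$ be the marginal of $v$. Given the indegree and the marginals of the other parents, the vectors $q,\bar\theta_1,\dots,\bar\theta_r$ are independent. Each has a bounded density, because it is a convex combination that gives weight at least $r^{-k}$ to an independent uniform row. Pinsker's inequality gives

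$$\sigma^*\ge I(u;v)\ge\tfrac12\sum_iq(i)\,\|\bar\theta_i-\bar\theta\|_2^2.$$

If $\sigma^*\le\lambda$ and $j$ maximizes $q$, it follows that $q(i)\|\bar\theta_i-\bar\theta_j\|_2^2\le4\lambda$ for all $i\ne j$. For each fixed $j$, the $r-1$ pairs $(q(i),\bar\theta_i-\bar\theta_j)$ have a bounded joint density. A union bound over $j$ gives probability $O(J(\lambda)^{r-1})$.

For the lower bound, note that with positive probability $u$ is the only parent of $v$ and has no parents itself. Then $\sigma^*=I(u;v)$, and $q,\theta_1,\dots,\theta_r$ are independent and uniform. Suppose that all entries of $\theta_r$ are at least $1/(2r)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$I(u;v)\le\sum_iq(i)\,\mathrm{KL}(\theta_i\,\|\,\theta_r)\le2r\sum_{i<r}q(i)\,\|\theta_i-\theta_r\|_2^2.$$

Given such a $\theta_r$, the pairs $(q(i),\theta_i-\theta_r)$ for $i<r$ have a constant positive joint density on the region where $q(i)\le1/r$ and $\|\theta_i-\theta_r\|_2\le1/(2r)$. So every term $q(i)\|\theta_i-\theta_r\|_2^2$ is at most $\lambda/(2r^2)$ with probability $\Omega(J(\lambda)^{r-1})$. ∎

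Thus, to miss only a fraction $\varepsilon$ of the edges, binary attributes need $\Theta(\varepsilon^{-2}\ln n)$ records, whereas four-state attributes need $\Theta(\varepsilon^{-1/3}\ln n)$. This is an asymptotic counterpart of the advantage that Koivisto (2006) observed on large data sets.

### 5.3 THE MAXIMUM INDEGREE

A table has up to $r^k$ rows, so one might expect the required value of $m/\ln n$ to grow exponentially with $k$. In fact it grows linearly. Write $\Phi_k$ for the power function, in which the limit $n\to\infty$ has already been taken. Put
$$h_r:=\ln r-\sum_{j=2}^r\frac1j,$$
so that $h_2\approx0.193$ and $h_4\approx0.303$. The sum here is the mean entropy of a uniformly distributed probability vector.

**Theorem 10** *For fixed $r$ and $b>0$, we have $\Phi_k(bk)\to\min\{1,bh_r\}^2$ as $k\to\infty$.*

*Proof.* Fix $\delta\in(0,1)$, and consider a limit family with $d$ parents. By (2) and Jensen's inequality, $\mathbb E\|q_i\|_2^{2j}\le\mathbb E\|\theta\|_2^{2j}$, where $\theta$ is uniform on the simplex. Choose $j$, independently of $k$, so that the right side is at most $8^{-1/\delta}$. By Markov's inequality and a union bound, with probability at least $1-2^{-d}$,

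$$\prod_{i\notin A}\|q_i\|_2^2\le2^{-d/j}\qquad\text{for all sets }A\text{ of at most }(1-\delta)d\text{ parents.}$$

For such an $A$, each conditional probability $P(x_v\mid x_A)$ is a weighted average of independent table entries with mean $1/r$. The squared weights sum to at most $2^{-d/j}$. By Hoeffding's inequality, the average differs from $1/r$ by more than $1/d$ with probability at most $2\exp(-2^{d/j}/d^2)$. There are at most $2^dr^{d+1}$ such averages. Using the $\chi^2$ bound again, we get that with probability tending to one as $d\to\infty$,

$$I(v;A)\le r^2/d^2\qquad\text{whenever }|A|\le(1-\delta)d. \tag{13}$$

The case $A=\emptyset$ also shows that $H(v)\to\ln r$. The conditional entropy $H(v\mid G_v)$ is a weighted average of independent row entropies, with variance $O(2^{-d/j})$. Hence $I(v;G_v)\to h_r$ in probability.

Now let $d/k\to x>0$, and put $\lambda=1/(bk)$. Then $\lambda d\to x/b$, and $\lambda>r^2/d^2$ for large $k$.

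If some edge of the family has strength above $\lambda$, then some nonempty $B$ has $I(v;B)>\lambda|B|$. By (13), $|B|>(1-\delta)d$, and so $I(v;G_v)>(1-\delta)\lambda d$. When $x>bh_r$ and $\delta$ is small, the probability of this tends to zero.

When $x<bh_r$, let $B$ be an inclusion-minimal maximizer of $I(v;B)-\lambda|B|$ over the subsets of $G_v$. The maximum is at least $h_r-x/b-o(1)$, so $|B|>(1-\delta)d$ by (13). Every proper subset of $B$ has a strictly smaller value. Hence all edges from $B$ have strength above $\lambda$.

As $\delta$ is arbitrary, the fraction of visible edges in the family tends to one if $x<bh_r$, and to zero if $x>bh_r$. For the limit edge, $d/k$ converges in distribution to the law with density $2x$ on $[0,1]$. Integrating this density completes the proof. ∎

## 6 CONCLUDING REMARKS

For data generated by the model, we have determined the first-order behavior of the undirected edge posteriors at every sample size, and shown how to match it in polynomial time. The running time is comparable to that of computing the local scores, which is the first step of the exact algorithms. The boundary of what can be discovered, strength $(\ln n)/m$, is the same for every prior in the class. The prior only determines how many edges lie on each side of it.

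The results are asymptotic and hold on average over the prior. They give no guarantee for an arbitrary data set, and they do not address the worst-case space question of Koivisto (2006). The constants $\eta$, $D$, and $\tau$ come from limiting arguments, and we have not estimated how large $n$ must be.

Two questions remain open. The first concerns orientation. The posterior of a reversible edge depends on the latent order, which our algorithm never estimates. Can the directed posteriors also be approximated in polynomial time? The second concerns recovery with no errors at all. Extrapolating Theorem 9 suggests that the uniform model needs $n^{2+o(1)}$ records for binary attributes, but only $n^{1/(r-1)+o(1)}$ for $r\ge3$. A proof would require control of rare neighborhoods as well as typical ones.
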